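# Learning Theory of the SVRG Reference Point: Sampling, Last Iterate and Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Variance Reduced Gradient (SVRG) method corrects its stochastic gradients at a reference point that is renewed after every epoch. Implementations use the last iterate or the average of the epoch, whereas the existing generalization theory for convex losses needs a randomly sampled iterate. We show that this choice changes the worst-case test error by polynomial factors, and we determine the exponents. Consider smooth convex losses, $n$ examples, a sufficiently large constant number of epochs of length $n$, and a step size $\eta=n^{-a}$ with $0<a<1$. All three rules have optimization error $O(B)$, where $B=\eta+1/(\eta n)$. The worst-case excess population risk is of order $B$ for a sampled iterate and $B+n\eta^3$ for the average. For the last iterate it is $B+n\eta^4$, up to an arbitrarily small power of $n$. Hence the last iterate can overfit once $\eta$ exceeds $n^{-1/4}$, and the average already once $\eta$ exceeds $n^{-1/3}$. Sampling from the last $\lceil 2\eta n\rceil$ iterates prevents this, and no polynomially shorter window does.

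## 1 Introduction

SVRG [2] is a standard variance reduction method for empirical risk minimization. It works in epochs. Each epoch computes one full gradient at a reference point and uses it as a control variate. Three rules for choosing this point are common. The convergence proof in [2] samples an iterate of the previous epoch, while the implementation recommended there takes the last iterate. Many later variants take an average [3, 4, 5]. In convergence proofs, Jensen's inequality usually allows a sampled iterate to be replaced by the average, so the sampling looks like a device of the analysis.

Lei, Wang and Yuan [1] recently proved stability and excess population risk (EPR) bounds for SVRG on smooth convex losses. Their proof uses the sampling differently. It identifies the gradient discrepancy of two runs at their reference points with the mean discrepancy along their trajectories. This discrepancy is not a convex function of the iterates, so Jensen's inequality is unavailable. This raises a question: *does SVRG still generalize with the reference points that are used in practice?*

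The answer depends on the step size, and it differs between the two practical rules. For $\eta=n^{-a}$ with $0<a<1$, put $B=\eta+1/(\eta n)$. Our results give the following table.

| Reference point | Worst-case EPR | Tends to $0$ if | Tends to $\infty$ if |
|---|---|---|---|
| Sampled iterate | $B$ | always | never |
| Last iterate | $B+n\eta^4$, up to a factor $n^{\delta}$ | $a>1/4$ | $a<1/4$ |
| Average | $B+n\eta^3$ | $a>1/3$ | $a<1/3$ |

Here $\delta>0$ is arbitrary. The upper bounds hold for every fixed number of epochs. The lower bounds hold once that number exceeds a constant depending on $a$ and $\delta$. The upper bound in the first row is essentially due to [1]. Our contributions are the following.

1). We prove EPR bounds for the last-iterate and averaged rules, without Lipschitzness or strong convexity. Both rules attain the rate $O(1/\sqrt n)$ at $\eta\asymp n^{-1/2}$.

2). We prove that the additional terms $n\eta^4$ and $n\eta^3$ are real. They are caused by overfitting, since the optimization error is $O(B)$ under every rule. At a constant step size, both rules can have EPR $n^{1-\delta}$ on problems where the sampled rule has EPR $O(1)$.

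3). We determine how much randomness is needed. Sampling from the last $r$ iterates gives the first row of the table if $r\ge2\eta n$, and the second row if $r\le\eta n^{1-\delta}$.

For the upper bounds, we couple each practical rule with a stable rule on the same dataset. The exponent for the last iterate comes from a multiscale estimate of how fast the component gradients change along the trajectory. For the lower bounds, we place curvature where the reference point lands but the iterates spend little or no time. Each such reference point amplifies a small data-dependent vector by a power of $n$.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 contain the stability and risk analyses. Section 6 gives the lower bounds, and Section 7 concludes. The main construction is in Appendix A.

## 2 Related Work

**Algorithmic stability.** Stability was connected to generalization in [6], and it was established for SGD on smooth convex losses in [7]. We use the on-average model stability of [8]. Attia and Koren [11] showed that Nesterov's method is exponentially unstable, by placing curvature only at selected points of its trajectory. We borrow this principle. In our setting the amplification comes from the sampling noise of the control variate, and it leads to a lower bound on the risk.

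**Overfitting in convex learning.** Empirical risk minimizers can overfit convex problems [12, 13, 16], and so can gradient descent (GD) on nonsmooth losses [14, 15]. From this literature we take the use of exponentially many nearly orthogonal directions [13], and the idea of storing the sample in the iterate and decoding it inside the loss [15]. For smooth losses, [17] gives lower bounds of order $1/(\eta T)+\eta T/n$ for $T$ steps of GD and SGD. This corresponds to our term $B$.

**Variance reduction methods.** Prox-SVRG [3] uses the epoch average as both reference point and starting point. VR-SGD [4] and Free-SVRG [5] average the reference point but continue from the last iterate. Up to an index shift, our averaged rule is VR-SGD. The black-box generalization bounds of [9, 10] apply to SVRG under strong convexity or a Polyak–Łojasiewicz condition. For general convex losses the closest work is [1]. We know of no earlier result that separates the three rules by their population risk.

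## 3 Problem Setup

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathbb P$. Write
$$L(w)=\mathbb E_z\,\ell(w;z),\qquad L_S(w)=\frac1n\sum_{j=1}^n\ell(w;z_j).$$
Let $\mathcal F$ be the class of problems $(\mathbb P,\ell)$, in any finite dimension, with the following properties. Every $\ell(\cdot;z)$ is nonnegative, convex and $1$-smooth, and $L$ has a minimizer $w^*$ with $\|w^*\|\le1$ and $L(w^*)\le1$.

### 3.1 Stability and Generalization

A convex $1$-smooth function $f$ satisfies [19, Theorem 2.1.5]
$$f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac12\|\nabla f(u)-\nabla f(v)\|^2.\tag{3.1}$$
Hence its gradient is cocoercive: $\|\nabla f(u)-\nabla f(v)\|^2\le\langle\nabla f(u)-\nabla f(v),u-v\rangle$. A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$ [20], and therefore
$$f(u)\le2f(v)+\|u-v\|^2.\tag{3.2}$$

As in [18], we subtract from the loss its linearization at $w^*$:
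$$\tilde\ell(w;z)=\ell(w;z)-\ell(w^*;z)-\langle\nabla\ell(w^*;z),w-w^*\rangle,\qquad D_S(w)=\frac1n\sum_j\tilde\ell(w;z_j).$$
The function $\tilde\ell$ is nonnegative, convex and $1$-smooth, and $\mathbb E_z\tilde\ell(w;z)=L(w)-L(w^*)$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy.

**Lemma 3.1.** *Every randomized algorithm $A$ satisfies*
$$\mathbb E L(A(S))-L(w^*)\le2\,\mathbb E D_S(A(S))+\frac1n\sum_{i=1}^n\mathbb E\|A(S)-A(S^{(i)})\|^2.$$

*Proof.* The left side equals $\frac1n\sum_i\mathbb E\tilde\ell(A(S^{(i)});z_i)$. Apply (3.2) to each term. ∎

For random points $X,Y$, which may depend on $S$, define
$$\|X\|_E^2=\mathbb E\|X\|^2,\qquad \mathcal G(X,Y)^2=\mathbb E\,\frac1n\sum_j\|\nabla\ell(X;z_j)-\nabla\ell(Y;z_j)\|^2.$$
Then $\mathcal G$ satisfies the triangle inequality, and the facts above give
$$\begin{gathered}\|\nabla L_S(X)-\nabla L_S(Y)\|_E\le\mathcal G(X,Y)\le\|X-Y\|_E,\\ \mathcal G(X,Y)^2\le\|\nabla L_S(X)-\nabla L_S(Y)\|_E\,\|X-Y\|_E,\\ \mathcal G(X,w^*)^2\le2\,\mathbb E D_S(X),\qquad\|\nabla L_S(w^*)\|_E^2\le2/n.\end{gathered}\tag{3.3}$$

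### 3.2 The SVRG Method

We run $K$ epochs of length $n$ and number the $T=Kn$ steps consecutively. Epoch $t$ consists of the steps $k=(t-1)n,\dots,tn-1$.

> **Algorithm 1 (SVRG).** Start from $x_0=w_1=0$. In step $k$ of epoch $t$, draw $i_k$ uniformly from $[n]$ and set
> $$g_k=\nabla\ell(x_k;z_{i_k})-\nabla\ell(w_t;z_{i_k})+\nabla L_S(w_t),\qquad x_{k+1}=x_k-\eta g_k.$$
> After epoch $t$, choose $w_{t+1}$ by one of the following rules.
>
> - *Window of length $r\in[n]$:* draw $w_{t+1}$ uniformly from $x_{tn-r},\dots,x_{tn-1}$.
> - *Last iterate, regarded as the window of length $0$:* set $w_{t+1}=x_{tn}$.
> - *Average:* set $w_{t+1}=\frac1n\sum_{k=(t-1)n}^{tn-1}x_k$.
>
> Output $\bar x=\frac1T\sum_{k<T}x_k$.

The window of length $n$ is the algorithm that [1] analyzes for convex losses, with inner-loop length $m=n$. We denote by $\mathcal E_r$ and $\mathcal E_{\rm avg}$ the supremum of $\mathbb EL(\bar x)-L(w^*)$ over $\mathcal F$ under the respective rule. In proofs we also allow a different window length $r_t$ after each epoch $t$.

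Except in Corollary 6.4, we take $\eta=c_0n^{-a}$ with fixed $c_0>0$ and $a\in(0,1)$. The number $K$ is fixed and $n$ is sufficiently large. Constants hidden in $\lesssim$ and $\asymp$ may depend on $K,a,c_0$ and on the parameter $\delta$ of Section 6, but on nothing else. We write
$$B=\eta+\frac1{\eta n}.$$
Note that $B\to0$ and $B\ge2/\sqrt n$.

## 4 Stability Analysis

**Technical Strategies.** Consider two runs $(x_k,w_t)$ and $(x_k',w_t')$ that use the same indices $i_k$. Their datasets and their rules may differ. Put $\Delta_k=x_k-x_k'$. Let $v_j$ be the difference of their $j$-th component gradients at the iterates, and let $\hat v_j$ be the difference at the reference points. Then
$$\Delta_{k+1}=\Delta_k-\eta v_{i_k}+\eta\Big(\hat v_{i_k}-\frac1n\sum_j\hat v_j\Big).$$
As observed in [1], the last term has conditional mean zero. Writing $\mathbb E_k$ for the expectation over $i_k$, we obtain
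$$\mathbb E_k\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+\frac1n\sum_j\Big(-2\eta\langle\Delta_k,v_j\rangle+2\eta^2\|v_j\|^2+2\eta^2\|\hat v_j\|^2\Big).\tag{4.1}$$
If the runs share their $j$-th example, cocoercivity and $\eta\le1/2$ bound the $j$-th summand by $-\eta\|v_j\|^2+2\eta^2\|\hat v_j\|^2$. In particular, two runs on the same dataset satisfy
$$\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2-\eta\,\mathcal G(x_k,x_k')^2+2\eta^2\mathcal G(w_t,w_t')^2.\tag{4.2}$$
Over one epoch the reference terms have total weight $2n\eta^2$, while each step contributes a negative term of weight $\eta$. So a window of $2\eta n$ steps can pay for the next reference point.

**Theorem 4.1 (Stability bounds).** *Let $x_k$ and $x_k^{(i)}$ be the runs on $S$ and $S^{(i)}$, with the same indices and the same window draws. Let $V$ be the maximum of $\mathbb E\frac1n\sum_j\|\nabla\ell(X;z_j)\|^2$ over all iterates and reference points $X$ of the run on $S$. If $r_t\ge2\eta n$ for all $t\ge2$, then*
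$$\max_{k\le T}\mathbb E\|x_k-x_k^{(i)}\|^2\lesssim V(\eta^2+n\eta^4).$$
*If also $r_1\ge2\eta n$, the bound improves to $V\eta^2$.*

*Proof.* By the symmetry of the algorithm in the examples, $\mathbb E\|v_i\|^2\le4V$ and $\mathbb E\|\hat v_i\|^2\le4V$. The $i$-th summand in (4.1) is at most $\|\Delta_k\|^2+3\eta^2\|v_i\|^2+2\eta^2\|\hat v_i\|^2$. Put $G_k=\frac1n\sum_{j\ne i}\mathbb E\|v_j\|^2$ and $\hat G_t=\frac1n\sum_{j\ne i}\mathbb E\|\hat v_j\|^2$. Then
$$\mathbb E\|\Delta_{k+1}\|^2\le\Big(1+\frac1n\Big)\mathbb E\|\Delta_k\|^2-\eta G_k+2\eta^2\hat G_t+\frac{20V\eta^2}n.$$
We have $\hat G_1=0$. Whenever $r_t\ge2\eta n$,
$$2n\eta^2\hat G_{t+1}=\frac{2n\eta^2}{r_t}\sum_{l=tn-r_t}^{tn-1}G_l\le\eta\sum_{l=tn-r_t}^{tn-1}G_l.$$
Thus the reference terms of epoch $t+1$ are cancelled by negative terms of epoch $t$. Summing the recursion gives
$$\mathbb E\|\Delta_k\|^2\le\frac1n\sum_{l<k}\mathbb E\|\Delta_l\|^2+20KV\eta^2+2n\eta^2\hat G_2\,\mathbf 1_{\{k>n\}},$$
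and the last term is absent if $r_1\ge2\eta n$. Gronwall's inequality on $k\le n$ gives $\hat G_2\le\max_{k\le n}\mathbb E\|\Delta_k\|^2\lesssim V\eta^2$. Gronwall's inequality on $k\le T$ then proves both claims. ∎

### 4.1 Discussion with Existing Work

When every $r_t$ equals $n$, this is the argument of [1, Theorem 4.1]. The two extensions are short windows and an arbitrary first window. Neither covers the practical rules directly. Their purpose is to supply a stable algorithm that stays close to last-iterate SVRG. The first window must be left free because the first epoch is much noisier than the later ones.

## 5 Excess Population Risk Analysis

### 5.1 Convergence Rates

Let $\Phi(x)=x-\eta\nabla L_S(x)$ be the GD map, which is nonexpansive by cocoercivity. The last inequality of the next lemma is a discrete form of a classical estimate for gradient flows [21].

**Lemma 5.1.** *For all points $x,u$ and all $s\ge1$, we have $\|\nabla L_S(\Phi x)\|\le\|\nabla L_S(x)\|$, $\ \|\Phi^sx-x\|\le\eta s\|\nabla L_S(x)\|$, and*
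$$\|\nabla L_S(\Phi^sx)\|\le\|\nabla L_S(u)\|+\frac{\|x-u\|}{\eta s}.$$

*Proof.* The first two claims follow from $\|\Phi^2x-\Phi x\|\le\|\Phi x-x\|$. Write $f=L_S$, $y_k=\Phi^kx$ and $d_k=\|\nabla f(y_k)\|$. By (3.1) and $\eta\le1$,
$$f(y_k)-f(y_{k+1})\ge\tfrac\eta2(d_k^2+d_{k+1}^2).$$
Since $d_k$ is nonincreasing, this gives $f(y_k)\ge f(y_s)+\frac\eta2d_k^2+\eta(s-k-\frac12)d_s^2$ for $k<s$. By convexity,
$$f(y_k)-f(u)\le\frac{\|y_k-u\|^2-\|y_{k+1}-u\|^2}{2\eta}+\frac\eta2d_k^2.$$
Combine these inequalities and sum over $k<s$:
$$s\big(f(y_s)-f(u)\big)+\frac{\eta s^2}2d_s^2\le\frac{\|x-u\|^2-\|y_s-u\|^2}{2\eta}.$$
By convexity and Young's inequality, the first term is at least $-\frac{\eta s^2}2\|\nabla f(u)\|^2-\frac1{2\eta}\|y_s-u\|^2$. The claim follows. ∎

Let $\xi_k=g_k-\nabla L_S(x_k)$. Then $x_{k+1}=\Phi x_k-\eta\xi_k$, $\ \mathbb E_k\xi_k=0$, and $\|\xi_k\|_E\le\mathcal G(x_k,w_t)$. If $\|\xi_l\|_E\le\sigma$ for $k\le l<k+s$, then expanding the square one step at a time and using nonexpansiveness gives
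$$\|x_{k+s}-\Phi^sx_k\|_E\le\eta\sigma\sqrt s.\tag{5.1}$$

We apply (5.1) on time intervals that halve as they approach a given step. Such partitions also appear in last-iterate analyses of SGD [22]. For a square-integrable random point $u$, put
$$\Gamma_s(k,u)=\|\nabla L_S(u)\|_E+\frac{\|x_k-u\|_E}{\eta s}.$$

**Lemma 5.2.** *Let $1\le s\le k\le T$ and $\gamma=\Gamma_s(k-s,u)$. Suppose that $\|\xi_l\|_E\le\sigma$ for $k-s\le l<k$. Then:*

*(i) $\mathcal G(x_k,u)\lesssim\sqrt{\eta s}\,\gamma+\sqrt\eta\,\sigma\log n$.*

*(ii) For every integer $1\le s'\le s$, there is a random point $u'$ with $\Gamma_{s'}(k,u')\lesssim\gamma+\sigma/\sqrt{s'}$.*

*Proof.* Let $s_j=\lfloor2^{-j}s\rfloor$, and let $p\lesssim\log n$ be the first index with $s_p=0$. Put $u_0=u$. For $1\le j\le p$, put
$$b_j=s_{j-1}-s_j\asymp2^{-j}s,\qquad u_j=\Phi^{b_j}x_{k-s_{j-1}}.$$
The errors $\varepsilon_j=\|x_{k-s_j}-u_j\|_E$ satisfy $\varepsilon_0\le\eta s\gamma$ and, by (5.1), $\varepsilon_j\le\eta\sigma\sqrt{b_j}$ for $j\ge1$. Lemma 5.1 gives
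$$\|\nabla L_S(u_j)\|_E\le\|\nabla L_S(u_{j-1})\|_E+\frac{\varepsilon_{j-1}}{\eta b_j}.$$
Summing a geometric series, we get $\|\nabla L_S(u_j)\|_E\lesssim\gamma_j:=\gamma+\sigma/\sqrt{b_j}$. Comparing $u_j$ with $\Phi^{b_j}u_{j-1}$ shows that
$$\|u_j-u_{j-1}\|_E\le\varepsilon_{j-1}+\eta b_j\|\nabla L_S(u_{j-1})\|_E\lesssim\eta b_j\gamma_j.$$
By the second line of (3.3),
$$\mathcal G(u_j,u_{j-1})\lesssim\sqrt{\eta b_j}\,\gamma_j=\sqrt{\eta b_j}\,\gamma+\sqrt\eta\,\sigma.$$
Summing over $j$ and adding $\mathcal G(x_k,u_p)\le\varepsilon_p\le\eta\sigma$ proves (i).

For (ii), take the smallest $j\ge1$ with $s_j\le s'$, so that $s'\le s_{j-1}\le3s'$. Put $u'=\Phi^{s_j}u_j=\Phi^{s_{j-1}}x_{k-s_{j-1}}$. Then $\|\nabla L_S(u')\|_E\lesssim\gamma_j\lesssim\gamma+\sigma/\sqrt{s'}$, and (5.1) gives $\|x_k-u'\|_E\le\eta\sigma\sqrt{3s'}$. ∎

**Theorem 5.3 (Optimization error).** *Under the averaged rule, and under any sequence of windows, every problem in $\mathcal F$ satisfies*
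$$\mathbb EL_S(\bar x)-L(w^*)\lesssim B,\qquad\frac1T\sum_{k<T}\mathbb ED_S(x_k)\lesssim B,\qquad V\lesssim1.\tag{5.2}$$
*Let $r_*=\lceil4\eta n\rceil$. If all windows have length at most $r_*$, then for $2\le t\le K$ and $k,k'\in[tn-r_*,tn]$,*
$$\mathcal G(x_k,x_{k'})^2\lesssim\eta B\log^4n.\tag{5.3}$$

*Proof.* Let $\sigma=1+\max_{k<T}\|g_k\|_E$. It is finite because the gradients grow at most linearly, and it bounds every $\|\xi_k\|_E$. Passing from $x_k$ to $w^*$ through $\Phi^kx_0$ and $\Phi^kw^*$ gives
$$\|x_k-w^*\|_E\le\eta\sigma\sqrt k+1+\eta k\sqrt{2/n}\lesssim1+\eta\sigma\sqrt k.\tag{5.4}$$
Use (5.4) when $\eta k\le1$. Otherwise use Lemma 5.2(i) with $s=k$ and $u=w^*$. This yields
$$\mathcal G(x_k,w^*)\lesssim\min\{1,(\eta k)^{-1/2}\}+\sqrt\eta\,\sigma\log n.\tag{5.5}$$

Expanding $\|x_{k+1}-w^*\|^2$ and telescoping gives
$$\frac1T\sum_{k<T}\mathbb E\langle\nabla L_S(x_k),x_k-w^*\rangle\le\frac1{2\eta T}+\frac{\eta\sigma^2}2\le B\sigma^2.$$
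By convexity, $\mathbb EL_S(\bar x)-L(w^*)\le B\sigma^2$. Also $D_S(x)\le\langle\nabla L_S(x)-\nabla L_S(w^*),x-w^*\rangle$, so (3.3) and (5.4) give
$$\frac1T\sum_{k<T}\mathbb ED_S(x_k)\lesssim B\sigma^2+n^{-1/2}(1+\eta\sigma\sqrt n)\lesssim B\sigma^2.$$

We now bound $\sigma$. For windows, $\mathcal G(w_t,w^*)\le\max_k\mathcal G(x_k,w^*)$. For the average and $t\ge2$, (3.3) and the convexity of $D_S$ give $\mathcal G(w_t,w^*)^2\lesssim B\sigma^2$. Since
$$\|g_k\|_E\le\sqrt{2/n}+2\mathcal G(x_k,w^*)+\mathcal G(w_t,w^*),$$
we obtain $\sigma\lesssim1+(\sqrt\eta\log n+\sqrt B)\sigma$. The coefficient of $\sigma$ tends to zero, so $\sigma\lesssim1$. Moreover $V\le4+2\max_X\mathcal G(X,w^*)^2\lesssim1$. This proves (5.2).

Now suppose that all windows have length at most $r_*\le n/2$. By (5.5), $\|\xi_l\|_E\lesssim\sqrt B\log n$ for all $l\ge n$. Put $k_1=tn-2r_*$ and $s=k_1-n\asymp n$. By (5.4) and the identity $1+\eta^2n=\eta nB$, we have $\Gamma_s(n,w^*)\lesssim\sqrt{B/(\eta n)}$. Lemma 5.2(ii) provides a point $u'$ with
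$$\Gamma_{r_*}(k_1,u')\lesssim\sqrt{B/r_*}\,\log n.$$
For $k\in[tn-r_*,tn]$, apply Lemma 5.2(i) to $u'$ with length $k-k_1\in[r_*,2r_*]$. It gives $\mathcal G(x_k,u')\lesssim\sqrt{\eta B}\log^2n$. The triangle inequality proves (5.3). ∎

### 5.2 Excess Population Risk Bounds

**Theorem 5.4 (Excess population risk).** *For every fixed $K$:*

*(a) $\mathcal E_r\lesssim B$ if $r\ge2\eta n$.*

*(b) $\mathcal E_{\rm avg}\lesssim B+n\eta^3$.*

*(c) $\mathcal E_r\lesssim B+n\eta^4\log^4n$ for all $0\le r\le n$.*

*Proof.* By convexity, Theorems 4.1 and 5.3 bound both terms of Lemma 3.1 for the output $\bar x$. This proves (a). It also shows that the EPR is $O(B+n\eta^4)$ whenever $r_t\ge2\eta n$ for all $t\ge2$.

For (b) and (c), we use a second run $x_k'$ on the same dataset with the same indices. Applying (3.2) to $L-L(w^*)$ gives
$$\mathbb EL(\bar x)-L(w^*)\le2\big(\mathbb EL(\bar x')-L(w^*)\big)+\max_k\mathbb E\|x_k-x_k'\|^2.\tag{5.6}$$

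For (b), let the second run use windows of length $n$. For $t\ge2$, (5.2) and convexity give $\mathbb ED_S(w_t)+\mathbb ED_S(w_t')\lesssim B$. Hence $\mathcal G(w_t,w_t')^2\lesssim B$ by (3.3). Summing (4.2) gives
$$\mathbb E\|x_k-x_k'\|^2\lesssim n\eta^2B=n\eta^3+\eta.$$
Together with (a) and (5.6), this proves (b).

For (c), we may assume $r<2\eta n$. Let the second run use the same first window draw, so that $w_2'=w_2$, and windows of length $r_*$ afterwards. Its EPR is $O(B+n\eta^4)$. For $t\ge2$, write $w_{t+1}=x_\tau$ and $w_{t+1}'=x'_{\tau'}$. The indices $\tau,\tau'\in[tn-r_*,tn]$ are independent of the iterates up to time $tn$. Passing through $x_{\tau'}$ and using (5.3), we get
$$2n\eta^2\,\mathcal G(w_{t+1},w_{t+1}')^2\le O(n\eta^3B\log^4n)+\frac{4n\eta^2}{r_*}\sum_{l=tn-r_*}^{tn-1}\mathcal G(x_l,x_l')^2.$$
Since $4n\eta^2/r_*\le\eta$, the last sum is cancelled by the negative terms when (4.2) is summed. Therefore
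$$\mathbb E\|x_k-x_k'\|^2\lesssim n\eta^3B\log^4n=(n\eta^4+\eta^2)\log^4n.$$
Now (5.6) and $\eta^2\log^4n\lesssim B$ prove (c). ∎

**Corollary 5.5.** *With $\eta=c_0n^{-1/2}$, every rule of Algorithm 1 has EPR $O(1/\sqrt n)$.*

*Proof.* Here $B\asymp n\eta^3\asymp n^{-1/2}$ and $n\eta^4\asymp1/n$. ∎

**Remark 5.6.** For $r=n$, part (a) follows from [1, Theorem 5.3] when the empirical minimizer is bounded in mean square. Theorem 5.4 needs a bound only on the population minimizer.

## 6 Lower Bounds

We first show that no rule avoids the term $B$.

**Theorem 6.1.** *Under every rule of Algorithm 1, the worst-case EPR is $\gtrsim B$.*

*Proof.* Take $\ell(w)=(w-1)^2/(4\eta T)$ on $\mathbb R$. SVRG coincides with GD and all iterates are at most $1/2$. So the EPR is at least $1/(16\eta T)$.

Next let $d=\lceil\eta n\rceil$, let $z=(j,y)$ be uniform on $[d]\times\{\pm1\}$, and let $\ell(w;z)=\frac12(w_j-y)^2$. Then $w^*=0$ and $L(w)-L(w^*)=\|w\|^2/(2d)$. Let $n_j$ be the number of examples with index $j$, and let $\bar y_j$ be their mean label. The gradients are affine, so $\mathbb E[x_k\mid S]=\Phi^k0$. The $j$-th coordinate of this vector is $(1-(1-\eta n_j/n)^k)\bar y_j$.

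With probability $1-o(1)$ we have $\eta n_j\in[1/2,2]$. In that case the coefficient of $\bar y_j$, averaged over $k<T$, is bounded below by a positive constant, and $\mathbb E[\bar y_j^2\mid n_j]=1/n_j\ge\eta/2$. Jensen's inequality gives an EPR $\gtrsim\eta$. ∎

The next theorem is our main lower bound. It is proved in Appendix A.

**Theorem 6.2 (Overfitting).** *Let $a<1/2$, $\ 0<\delta<1-2a$, and $K\ge2\lceil24/\delta\rceil+2$. In each case below, and for all large $n$, there is a problem in $\mathcal F$ of dimension polynomial in $n$ on which the stated bound holds with probability $1-o(1)$.*

*(a) Under the averaged rule, $L(\bar x)-L(w^*)\gtrsim n\eta^3$.*

*(b) Under a window of length $0\le r\le\eta n^{1-\delta}$, $\ L(\bar x)-L(w^*)\gtrsim n^{1-\delta}\eta^4$.*

*The same bounds hold for the final iterate $x_T$. On these problems, $L_S$ always has a minimizer of norm at most $1$.*

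**Corollary 6.3.** *For every $a\in(0,1)$ and $\delta>0$ there is $K_0$ such that, for every fixed $K\ge K_0$,*
$$\begin{aligned}&\mathcal E_r\asymp B&&\text{if }r\ge2\eta n,\\&B+n^{1-\delta}\eta^4\lesssim\mathcal E_r\lesssim B+n\eta^4\log^4n&&\text{if }0\le r\le\eta n^{1-\delta},\\&\mathcal E_{\rm avg}\asymp B+n\eta^3.\end{aligned}$$

*Proof.* For $a<1/2$, combine Theorems 5.4, 6.1 and 6.2, decreasing $\delta$ if necessary. For $a\ge1/2$, the additional terms are $O(B)$ and Theorem 6.1 suffices. ∎

**Corollary 6.4 (Constant step sizes).** *Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. For every sufficiently large fixed $K$, both $\mathcal E_0$ and $\mathcal E_{\rm avg}$ are $\gtrsim n^{1-\delta}$.*

*Proof.* Put $a=\delta/6$. Apply Theorem 6.2 with step size $n^{-a}$ and with $a$ in place of $\delta$. Multiply the loss by $n^{-a}/\eta\le1$. SVRG with step size $\eta$ then has the same trajectory, and its EPR is $\gtrsim n^{-a}\cdot n^{1-5a}=n^{1-\delta}$. ∎

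On these same problems, the window of length $n$ has EPR $O(1)$, by [1, Theorem 5.3] with $\gamma=1$.

**Remark 6.5 (Where the exponents come from).** The noise of the first epoch moves the iterate a distance $R=\eta\sqrt n$. In directions of curvature $1/(\eta n)$ it then returns slowly, releasing a loss of order $\eta$ per epoch. We use this motion as a clock. Convexity allows us to switch on an extra loss of size $\epsilon\eta$ in a region that the clock would cross in $\epsilon n$ steps. If the reference point lies in that region, the next epoch produces a squared displacement of order $n\eta^2\cdot\epsilon\eta$.

The average of a curved path lies off the path. So the averaged rule allows $\epsilon\asymp1$, and the iterates never enter the region. The last iterate lies on the path, where the extra loss also damps the vector that we want to amplify. The amplification exceeds the damping only if $\epsilon\lesssim\eta$.

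## 7 Conclusion

The choice of reference point affects the generalization of SVRG even when it does not affect the optimization guarantee. The last-iterate and averaged rules have critical step sizes $n^{-1/4}$ and $n^{-1/3}$. Sampling from a short final window removes both restrictions and needs no additional gradient evaluations.

Our results concern a fixed number of epochs of length $n$, and the hard problems depend on $n$ and $\eta$. It remains open to remove the factor $n^\delta$ for the last iterate, to reduce the dimension to $O(n)$, and to treat variants such as Prox-SVRG that also restart from the average.

## Appendix A. Proof of Theorem 6.2

We construct a nonnegative convex loss with $\|w^*\|\le4$ and $L(w^*)\le1$. For large $n$ it is $M$-smooth, where $M\ge4$ depends only on $K$. This suffices. Indeed, $\ell(Mw;z)/M^3$ then belongs to $\mathcal F$, and SVRG on it with step size $\eta$ is a rescaled run of SVRG on $\ell$ with step size $\eta/M$. The rescaling changes only $c_0$ and constant factors.

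### A.1 The Construction

Put
$$R=\eta\sqrt n,\qquad J=\lceil24/\delta\rceil,\qquad\mu=n^{\delta/8},\qquad h=\mu/R,$$
$$\epsilon=\begin{cases}1/8&\text{for the average},\\ \eta n^{-\delta/2}&\text{for windows},\end{cases}\qquad\rho^2=\kappa\epsilon\eta,\qquad\sigma_0=\tfrac14\rho R\mu^{-J}.$$
Here $\kappa>0$ is a small constant depending only on $K$. Since $\delta<1-2a$ and $\mu^J\ge n^3$,
$$h\le1,\qquad\sigma_0n^2\to0,\qquad\epsilon\eta n\to\infty,\qquad n^{-1/2}\log n=o(\epsilon).$$
For windows we also have $r=o(\epsilon n)$ and $\eta h^2\epsilon n=n^{-\delta/4}$. Let $\mathbb P$ be uniform on $[N]$ with $N=n^3$, and let $e_z$ be the standard basis vectors of $\mathbb R^N$.

**The decoder.** For each $n$-element set $A\subset[N]$, choose a unit vector $c_A\in\mathbb R^{n^2}$ so that $|\langle c_A,c_{A'}\rangle|\le n^{-1/4}$ for $A\ne A'$. Normalized random sign vectors work, since by Hoeffding's inequality the failure probability is at most $2n^{6n}e^{-n^{3/2}/2}$.

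Let $p_A=\frac1n\sum_{z\in A}e_z$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Define
$$\Psi(s)=\sigma_0\sum_A\chi\big(n^2\|s-p_A\|^2\big)\,c_A.$$
The points $p_A$ are at least $\sqrt2/n$ apart, so the summands have disjoint supports. Thus $\|\Psi\|\le\sigma_0$, and the first two derivatives of $\Psi$ are $O(\sigma_0n^2)=o(1)$.

**The gate.** Let $H(v)=\phi(\|v\|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''$ is a smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $U_1,U_2,U_3$ be independent, with a smooth symmetric density supported in $[-1/2,1/2]$. Define
$$F(\theta,v)=\mathbb E\max\{U_1,\ \theta+2+H(v)+U_2,\ 2\theta+U_3\}.$$
The function $F$ is nonnegative and convex. Its first two derivatives are bounded by absolute constants, and $0\le\partial_\theta F\le2$. For $\|v\|\le1$ we have $\nabla_vF=\pi v$ with some $\pi\in[0,1]$, and
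$$F(\theta,v)=\begin{cases}0&\theta\le-4,\\ \theta+2+\|v\|^2/2&|\theta|\le1,\\ 2\theta&\theta\ge4.\end{cases}\tag{A.1}$$

**The clocks.** Define a curve $\varphi=(\varphi_1,\varphi_2)$ on $[0,K]$ by
$$\varphi_\nu(\tau)=\frac{1-e^{-2\nu\tau}}{2\nu}\quad(\tau\le1),\qquad\varphi_\nu(\tau)=\varphi_\nu(1)e^{-2\nu(\tau-1)}\quad(\tau\ge1).$$
The ratio $\varphi_1/\varphi_2$ is increasing. It equals $2/(1+e^{-2\tau})$ on $(0,1]$ and is proportional to $e^{2\tau}$ afterwards. For each $j\in[J]$ we choose a smooth $\Theta_j:\mathbb R^2\to\mathbb R$, independent of $n$, that equals $-1$ outside a compact subset of $(0,\infty)^2$.

*For windows*, take a smooth cutoff $\psi$ with values in $[0,1]$, compactly supported in $(0,\infty)^2$ and equal to $1$ on $[e^{-8K},1]^2$. Set
$$\Theta_j(P)=\frac{\psi(P)}2\log\frac{P_1\,\varphi_2(2j)}{P_2\,\varphi_1(2j)}-(1-\psi(P)).$$
Then $\Theta_j(\varphi(\tau))\le-1$ for $\tau\le1$, and $\Theta_j(\varphi(\tau))=\tau-2j$ for $\tau\ge1$.

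*For the average*, let $m_\nu=\int_0^1e^{-\nu\tau}d\tau$, so that $m_1^2<m_2<1/2<m_1$. For $2\le t\le K$, put
$$Q_t=\big(m_1^2\varphi_1(t-1),\ m_2^2\varphi_2(t-1)\big).$$
These points are distinct and have second coordinate below $1/16$. They do not lie on $\varphi([0,1])$, because their ratio $P_1/P_2$ exceeds $\varphi_1(1)/\varphi_2(1)$. They do not lie on $\varphi([1,K])$ either, because $P_2/P_1^2$ is constant on that arc and is larger by the factor $(m_2/m_1^2)^2$ at $Q_t$. So we can choose $\Theta_j$ equal to $0$ near $Q_{2j}$, and equal to $-1$ near the curve, near every other $Q_t$, and on $\{P_2\ge1/16\}$.

**The loss.** The parameter is $w=\big(q,s,(u_j,v_j,y_j)_{j\in[J]}\big)$, where
$$q\in\mathbb R,\qquad s,u_j,v_j\in\mathbb R^N,\qquad y_j\in(\mathbb R^N)^{\otimes j}\otimes\mathbb R^{n^2}.$$
Write $y_j[z]$ for the slice of $y_j$ with first index $z$. We abbreviate
$$y_0=\Psi(s),\qquad P^{(j)}=R^{-2}\big(\|u_j\|^2,\|v_j\|^2\big),\qquad\theta_j=\Theta_j(P^{(j)}).$$
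Let $C_z$ be the convex hull of $\{X\otimes c_A:\ z\in A,\ \|X\|\le\rho R\}$ in the space of $y_J$. Define
$$\begin{aligned}\ell(w;z)={}&\tfrac12(q-3)^2+\tfrac12\Big(1-q-\sum_j\langle u_j+v_j,e_z\rangle\Big)_+^2+\frac1{2\eta n}\sum_j\big(\|u_j\|^2+2\|v_j\|^2\big)\\&+\tfrac12\|s-e_z\|^2+\rho^2\sum_jF\Big(\frac{\theta_j}\epsilon,\ \frac{hy_{j-1}-y_j[z]}\rho\Big)+\tfrac12\operatorname{dist}(y_J,C_z)^2.\end{aligned}$$
The first line drives the clocks $(u_j,v_j)$. The block $s$ records the sample, and gate $j$ amplifies $y_{j-1}$ into $y_j$. The last term will vanish on the training examples and be large on the others.

### A.2 Convexity and Smoothness

All terms are nonnegative, and all except the gates are convex and $O(J)$-smooth. As a function of $(u_j,v_j)$, the quantity $\theta_j$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. By the chain rule, the Hessian of gate $j$ is a sum of three parts.

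- The part coming from $\nabla^2F$ is positive semidefinite. Its norm is $O(1+\rho^2/(\epsilon R)^2)=O(1+\kappa/(\epsilon\eta n))=O(1)$.
- The part coming from $\nabla^2\theta_j$ acts only on $(u_j,v_j)$. Its norm is $O(\rho^2/(\epsilon R^2))=O(\kappa/(\eta n))$.
- For $j=1$, the part coming from $\nabla^2\Psi$ acts only on $s$ and has norm $o(1)$.

For small $\kappa$, the last two parts are dominated by the quadratic terms in $(u_j,v_j)$ and $s$. Hence $\ell$ is convex and $M$-smooth, with $M$ depending only on $K$.

At $q=3$ and $u_j=v_j=y_j=0$, we have $\theta_j=-1$ and $h\|\Psi(s)\|\le\rho$. So every term except $\frac12\|s-e_z\|^2$ vanishes. Taking $s$ to be the population mean or the empirical mean of $e_z$ gives a minimizer of $L$ or $L_S$ of norm at most $4$. Moreover $L(w^*)\le1/2$, and
$$L(w)-L(w^*)\ge\tfrac12\mathbb E_z\operatorname{dist}(y_J,C_z)^2.\tag{A.2}$$

### A.3 The Trajectory

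**A good event.** With probability $1-o(1)$, the examples are distinct and no index is drawn more than $\log n$ times in the $T$ steps. The second claim follows from the union bound $n(eK/\log n)^{\log n}\to0$. We identify $S$ with a set and put $\zeta_k=e_{z_{i_k}}-p_S$. Given distinct examples, the $\zeta_k$ are independent and centered, with $\|\zeta_k\|^2=1-1/n$ and covariance at most $I/n$.

Let $\lambda_l$ be bounded deterministic weights supported on one epoch. Then
$$\Big\|\sum_{l<k}\lambda_l\zeta_l\Big\|^2-\Big(1-\frac1n\Big)\sum_{l<k}\lambda_l^2$$
is a martingale whose increments have second moment $O(1)$. By Doob's inequality, with probability $1-o(1)$,
$$\Big\|\sum_{l<k}\lambda_l\zeta_l\Big\|^2=\sum_{l<k}\lambda_l^2+O(\sqrt n\log n)\quad\text{for all }k.\tag{A.3}$$
We require (A.3) for finitely many sequences of weights. In the first epoch these are $(1-1/n)^{-l}$, $(1-2/n)^{-l}$ and $\frac12(1-(1-2/n)^{n-1-l})$. In each later epoch they are $1$ and $(T-1-l)/T$. The rest of the proof is deterministic on the intersection of these events.

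**Regular points.** Call a point *regular* if

- (R1) $\|u_j\|_\infty,\|v_j\|_\infty\le1/(2J)$ for all $j$;
- (R2) $\|hy_{j-1}-y_j[z]\|\le\rho$ for all $j$ and $z$;
- (R3) $y_J\in C_z$ for all $z\in S$.

At a regular point, (A.1) applies, and the distance term has zero gradient on every training example. We call gate $j$ *on* if $|\theta_j|\le\epsilon$ and *off* if $|\theta_j|\ge4\epsilon$. In both cases its gradient in $(u_j,v_j)$ does not depend on $z$. A gate that is off has no gradient in $s$ or in the $y$-blocks.

The origin is regular, and Steps 1–3 below form an induction on time. Their description of $x_k$ uses regularity only at the points employed in steps before $k$. In turn, it shows that $x_k$ and every reference point formed so far are regular.

**Step 1: the first epoch.** As long as all $\theta_j\le-1/2$, the gates contribute nothing and all $y_j$ stay zero. Let $\omega_k$ be the positive part in the second term of $\ell(x_k;z_{i_k})$. At the reference point $0$, this positive part equals $1$ for every $z$. The updates are therefore
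$$q\leftarrow q-\eta(q-3)+\eta\omega_k,\qquad u_j\leftarrow(1-1/n)u_j-\eta\zeta_k+\eta\omega_ke_{z_{i_k}},$$
and the same for $v_j$ with the factor $1-2/n$.

By (R1), $0\le\omega_k\le(2-q)_+$. Also $q\ge3(1-(1-\eta)^k)$ at time $k$. Thus $\omega_k\le2$ always, while $q\ge5/2$ and $\omega_k=0$ for $k\ge2/\eta$.

Consequently the terms containing $\omega_k$ contribute to $u_j$ and $v_j$ a vector of $\ell_1$-norm $O(1)$. This contribution and that of the $\zeta_k$ both have $\ell_\infty$-norm $O(\eta\log n)$, which gives (R1). The first contribution therefore changes $\|u_j\|^2$ and $\|v_j\|^2$ by only $O(\eta\log n)$. By (A.3),
$$P^{(j)}=\varphi(k/n)+O(n^{-1/2}\log n)\quad\text{at }x_k.\tag{A.4}$$
Hence $\theta_j\le-1+o(1)$, and the gates stay off throughout the epoch.

The gates are also off at $w_2$. For windows this has just been shown. For the average, the third sequence of weights in (A.3) gives
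$$P_2^{(j)}=\tfrac14\int_0^1(1-e^{-2\tau})^2d\tau+o(1)\ge\tfrac14(1-m_2)^2+o(1)>\tfrac1{16}.$$

Under both rules, $q\ge2$ at $x_n$ and at $w_2$. By (R1) the positive part then vanishes and $q$ moves towards $3$. So the positive part vanishes at all later iterates and reference points.

Finally, $s=(1-(1-\eta)^k)p_S$ at time $k\le n$. From time $n$ onward, $s$ is within $e^{-\eta n}$ of $p_S$, where $\Psi$ is constant. The gates thus have no gradient in $s$, and the same formula persists. Therefore $y_0=Y_0:=\sigma_0c_S$ at all $x_k$ with $k\ge n$ and at all $w_t$ with $t\ge3$.

**Step 2: the timing of the gates.** We claim that gate $j$ is on at $w_{2j+1}$ and off at every other reference point. While this holds for the reference points already used, the SVRG correction vanishes in $(u_j,v_j)$ for $k\ge n$. The gradient of $\theta_j$ is $2R^{-2}(\partial_1\Theta_j\,u_j,\ \partial_2\Theta_j\,v_j)$, and $\eta\rho^2/(\epsilon R^2)=\kappa/n$. So each step multiplies $u_j$ and $v_j$ by the scalars
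$$1-\frac{1+O(\kappa)}n\qquad\text{and}\qquad1-\frac{2+O(\kappa)}n.\tag{A.5}$$
The terms $O(\kappa)$ vanish if $\theta_j\le-4\epsilon$ at the current iterate. Hence (R1) is preserved, and (A.4) continues to hold until $\theta_j$ first exceeds $-4\epsilon$. Let $W_j$ be the set of steps at which gate $j$ is not off at the iterate.

*For the average*, (A.4) gives $\theta_j=-1$ at every iterate, so $W_j=\emptyset$. For $t\ge2$, averaging the geometric decay over epoch $t$ gives $P^{(j)}=Q_t+o(1)$ at $w_{t+1}$. This proves the claim.

*For windows*, take $\kappa$ small enough. By (A.5), $P^{(j)}$ stays in $[e^{-8K},1]^2$, where $\theta_j$ equals $\log(\|u_j\|/\|v_j\|)$ plus a constant. Each step therefore increases $\theta_j$ by an amount in $[0.9/n,1.1/n]$. By (A.4), $\theta_j$ first exceeds $-4\epsilon$ at time $2jn-(4+o(1))\epsilon n$.

Since $r=o(\epsilon n)$, it follows that $|\theta_j|\le\epsilon/2$ at all times in $[2jn-r,2jn]$. It also follows that $|\theta_j|\ge1/2$ at all reference points other than $w_{2j+1}$. This proves the claim. Moreover $|W_j|\le10\epsilon n$, and all steps of $W_j$ are within $10\epsilon n$ of $2jn$.

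**Step 3: amplification.** Gate $j$ acts on the $y$-blocks only during $W_j$ and during epoch $2j+1$. All these steps lie in $[(2j-1)n,(2j+1)n)$, and no other gate acts on the $y$-blocks during this period. Let $Y_{j-1}$ be the value of $y_{j-1}$ at time $(2j-1)n$. At that time $y_j=0$. Throughout the period,
$$y_{j-1}=\alpha Y_{j-1},\qquad y_j=h\,\beta\otimes Y_{j-1},$$
where $\alpha\in\mathbb R$ starts at $1$ and $\beta\in\mathbb R^N$ starts at $0$.

Indeed, let $(\hat\alpha,\hat\beta)$ be the values at $w_{2j+1}$, let $\iota_k$ be the indicator of epoch $2j+1$, and put $z=z_{i_k}$. By (A.1), the SVRG step preserves this form and reads
$$\begin{aligned}\alpha&\leftarrow\alpha-\eta h^2\big[\pi_k(\alpha-\beta_z)+\iota_k\langle\hat\beta,\zeta_k\rangle\big],\\ \beta&\leftarrow\beta+\eta\pi_k(\alpha-\beta_z)e_z-\eta\,\iota_k(\hat\alpha\mathbf 1-\hat\beta)\odot\zeta_k.\end{aligned}$$
Here $\odot$ is the coordinatewise product, $\pi_k\in[0,1]$, and $\pi_k=0$ for $k\notin W_j$. For $j=1$, the first line is replaced by $\alpha\equiv1$, by Step 1.

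As long as $|\alpha|\le2$ and $\|\beta\|_\infty\le1$, the bound on the number of draws of each index gives
$$\|\beta\|_\infty\le9\eta\log n,\qquad\|\hat\beta\|_1\le3\eta|W_j|,\qquad\sum_k\iota_k|\langle\hat\beta,\zeta_k\rangle|\le2\|\hat\beta\|_1\log n.$$
It follows that
$$|\alpha-1|\le3\eta h^2|W_j|\,(1+2\eta\log n)=O(n^{-\delta/4}).$$
So the assumed bounds are never violated.

The terms containing $\pi_k$ contribute to $\beta$ a vector of $\ell_1$-norm at most $3\eta|W_j|$ and $\ell_\infty$-norm at most $3\eta\log n$. Its squared Euclidean norm is at most $9\eta^2|W_j|\log n=o(R^2)$. All coordinates of $\hat\alpha\mathbf 1-\hat\beta$ are $1+o(1)$. Hence, by (A.3), uniformly over the period and in Euclidean norm,
$$\beta=-\eta\sum_{l<k}\iota_l\zeta_l+o(R)\quad\text{at time }k.\tag{A.6}$$
Thus $\|\beta\|\le(1+o(1))R$ throughout, and $\|\beta\|=(1+o(1))R$ at time $(2j+1)n$. Since $hR=\mu$, the value $Y_j$ of $y_j$ at that time satisfies
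$$\|Y_j\|=(1+o(1))\mu\|Y_{j-1}\|=(1+o(1))\sigma_0\mu^j.$$

Afterwards $y_j$ is only multiplied by the factor $\alpha=1+o(1)$ of the next stage. Therefore, at all times,
$$h\|y_{j-1}\|\le(1+o(1))\sigma_0\mu^j/R\le(1+o(1))\rho/4,\qquad\|y_j[z]\|=O(\rho\eta\log n).$$
Also $y_J=X\otimes c_S$ with $\|X\|\le(1+o(1))\rho R/4$. These bounds pass to averages, and for $y_0$ the bound $\|\Psi\|\le\sigma_0$ holds everywhere. This gives (R2) and (R3) and closes the induction.

**Step 4: the risk.** The block $y_J$ is constant from time $(2J+1)n$ onward. By (A.6), the $y_J$-block of $\bar x$ is $h\bar\beta\otimes Y_{J-1}$, where
$$\bar\beta=-\eta\sum_{l=2Jn}^{(2J+1)n-1}\frac{T-1-l}T\,\zeta_l+o(R).$$
Since $K\ge2J+2$, all these weights are at least $1/K$. By (A.3), the $y_J$-blocks of both $\bar x$ and $x_T$ have the form $y=X\otimes c_S$ with
$$\|y\|\ge(1-o(1))\frac{\rho R}{4K}.$$

If $z\notin S$, every generator of $C_z$ uses a set $A\ne S$. So every point of $C_z$ has inner product at most $n^{-1/4}\rho R$ with $y/\|y\|$, and $\operatorname{dist}(y,C_z)\ge\rho R/(5K)$. Such $z$ have probability $1-n^{-2}$. By (A.2), the excess risk is
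$$\gtrsim\rho^2R^2=\kappa\epsilon n\eta^3.$$
This is of order $n\eta^3$ for the average and $n^{1-\delta/2}\eta^4$ for windows, which proves the theorem. ∎
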